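# Convergence rates without mixing rates for the mode of a regression function observed in continuous time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the model $Y_t=m(X_t)+\varepsilon_t$, $0\le t\le T$. The errors are independent of the design, have bounded variance, and may have any stationary dependence. The target is the location $\Theta$ of a nondegenerate maximum of $m$, which belongs to a known Hölder ball of order $\beta\ge2$. Suppose that $X$ is real and stationary, has a locally bounded marginal density, and has continuously differentiable paths that range beyond the search interval. Suppose also that $X$ has the Kolmogorov property, as does every stationary functional of white noise. We prove that $\Theta$ can then be estimated at the rate $(\log^2T/T)^{(\beta-1)/(2\beta)}$, with no quantitative condition on the dependence of either process. This is faster than the optimal rate for $T$ independent observations, and it is optimal up to the logarithm when $\dot X_0$ has finite variance. No general rate exists if the Kolmogorov property is weakened to ergodicity, if differentiability is weakened to the Lipschitz condition, or in dimension two. The proof rests on a description of the minimax risk, up to constants and for every design path in every dimension, in terms of the Wiener algebra. This description also gives finite-sample confidence sets, and it shows that for locally nondeterministic designs at least as rough as Brownian motion the errors do not affect the order of the risk.

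**Keywords** Mode · Nonparametric regression · Continuous time processes · Ergodic processes · Kolmogorov property · Wiener algebra · Minimax rates · Confidence regions

**Mathematics Subject Classification** 62G08 · 62G15 · 62C20 · 60G10 · 37A35 · 42A38

## 1 Introduction

Locating the peak of an unknown curve is a classical problem of nonparametric statistics; see Parzen [18] for densities and Ziegler [28] for regression. With $n$ independent observations and a regression function of smoothness $\beta$ on $\mathbb R^d$, the optimal rate is $n^{-(\beta-1)/(2\beta+d)}$; see [2] and its references. An experimenter who chooses the design points sequentially can reach $n^{-(\beta-1)/(2\beta)}$, as shown by Polyak and Tsybakov [20]. For a record in continuous time, the known rates rely on quantitative control of the dependence. This includes the "superoptimal" rates of Castellana and Leadbetter [6], Bosq [4] and Shen and Sun [24].

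Bouzebda and Didi [5], following the approach of Laïb and Louani [14], set out to obtain rates and confidence regions for the mode under ergodicity instead. Their study of the Nadaraya–Watson estimator uses two further hypotheses: smooth conditional densities for the design, and a martingale difference condition for the errors. Some addition to ergodicity is to be expected, since ergodic averages converge arbitrarily slowly [13], and no density or regression estimator is consistent for all ergodic sequences [1,16]. This leaves the basic question open. *Can a purely qualitative ergodic property guarantee a rate of convergence?* We show that in continuous time it can.

Let us fix the setting. We observe $(X_t,Y_t)_{0\le t\le T}$, with $X_t\in\mathbb R^d$ and

$$Y_t=m(X_t)+\varepsilon_t. \tag{1.1}$$

The response may be a transform $\psi(\mathbf Y_t)$ of a vector, as in [5]. The error process is independent of the design, and only a bound $\sigma^2$ on its variance is known. We estimate the point $\Theta$ at which $m$ attains its maximum over the closed unit ball $\mathfrak C$.

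That a random design can neutralise dependent errors is known in several settings. Goldenshluger and Polyak [10] treat linear regression with random inputs and arbitrary errors, and Robinson and Hidalgo [21] treat linear regression with long memory. Yang [27] gives nonparametric minimax rates for an independent design and dependent errors. For dependent designs, the rates of kernel estimators involve the memory of the two processes [15]. Ziemann and Tu [29] confine the effect of mixing to a burn-in time, but they need martingale difference errors and a quantitative dependence condition.

The qualitative property that we use is the Kolmogorov property, or completely positive entropy, of the design. It is an isomorphism invariant. It holds for strongly mixing processes with any speed of mixing, for all stationary functionals of white noise, and for many deterministic chaotic flows. It gives no speed in the ergodic theorem and no conditional densities. Our results are as follows.

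- For every design path, the minimax risk is equivalent to a modulus $\omega_T$ computed from that path. One estimator attains it and comes with a finite-sample confidence set (Theorem 2.3).
- For real Kolmogorov designs with $C^1$ paths ranging beyond $\mathfrak C$ and a locally bounded density, this estimator has the rate $T^{-(\beta-1)/(2\beta)}$ up to a logarithm. The exponent is optimal when $\mathbb E\dot X_0^2<\infty$ (Theorem 2.4). It is also the exponent of the best sequential experiment. The errors need not even be stationary (Corollary 2.5).
- No general rate holds for ergodic designs, for Lipschitz Kolmogorov designs, or for planar Kolmogorov designs (Theorem 2.6).
- For locally nondeterministic designs at least as rough as Brownian motion, the order of the risk does not depend on $\sigma$. On the line, $\Theta$ is then found exactly once the path has covered $\mathfrak C$ (Theorem 2.7).

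Several ingredients come from elsewhere. The passage from a modulus of continuity to a linear estimator follows Donoho [8]. Least favourable spectra proportional to the modulus of the Fourier transform of a signal occur in robust filtering [12]; see also Samarov [23]. Our covering bound uses Maurey's empirical method [19]. Lemma 4.4 is a counting form of the disjointness of Kolmogorov systems from systems of zero entropy [9,22]. The new step joins these ideas. A change in $m$ that stationary errors can hide has low complexity as a function of time. Yet it reveals when the design crosses a certain level and when it turns round, and that pattern has positive entropy.

Section 2 contains the estimator, the assumptions and the results. Section 3 lists what remains open. The proofs are in Section 4, and the Appendix recalls the ergodic notions.

## 2 Main results

Fix $\beta\ge2$ and $L,\kappa,\sigma>0$, and put $k=\lceil\beta\rceil-1$. Let $\mathcal H$ be the set of $g\in C^k(\mathbb R^d)$ such that

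$$|D^\alpha g|\le L\quad(|\alpha|\le k),\qquad |D^\alpha g(x)-D^\alpha g(y)|\le L\|x-y\|^{\beta-k}\quad(|\alpha|=k).$$

For $g\in\mathcal H$, the number $\Lambda=dL$ bounds both $\|\nabla g\|$ and the Lipschitz constant of $\nabla g$. Let $\mathcal M$ be the set of $m\in\mathcal H$ for which some $\Theta=\Theta(m)\in\mathfrak C$ satisfies

$$\nabla m(\Theta)=0,\qquad m(\Theta)-m(x)\ge\kappa\|x-\Theta\|^2\quad(x\in\mathfrak C).$$

For a real function $z$ on $[0,T]$, the norm of the Wiener algebra [11] is

$$\|z\|_{A_T}=\inf\Big\{\|\mu\|:\ z(t)=\operatorname{Re}\int e^{\mathrm i\lambda t}\mu(d\lambda)\ \text{ for a.e. }t\in[0,T]\Big\}.$$

Here $\mu$ is a complex measure on $\mathbb R$ with total variation $\|\mu\|$, and $\inf\emptyset=\infty$. For a measurable path $x:[0,T]\to\mathbb R^d$, define

$$\omega_T(x)=\sup\big\{\|\nabla g(\theta)\|:\ \theta\in\mathfrak C,\ g\in\mathcal H,\ \|g\circ x\|_{A_T}\le\sigma\big\}. \tag{2.1}$$

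This quantity is nonincreasing in $T$. We regard the record $Y$ as an element of $L^2[0,T]$.

The estimator is built in two steps. First we estimate $m(a)-m(b)$ for $a,b\in\mathfrak C$. For a real $w\in L^1[0,T]$, put $\widehat w(\lambda)=\int_0^Tw_te^{\mathrm i\lambda t}dt$ and

$$\Gamma_{a,b}(w)=\sup_{g\in\mathcal H}\Big|g(a)-g(b)-\int_0^Tw_t\,g(X_t)\,dt\Big|+\sigma\|\widehat w\|_\infty.$$

Fix a sequence of step functions that is dense in $L^1[0,T]$. If $\inf\Gamma_{a,b}>0$, take the first $w$ in the sequence with $\Gamma_{a,b}(w)\le2\inf\Gamma_{a,b}$, and set

$$\widehat D(a,b)=\int_0^Tw_tY_t\,dt.$$

If $\inf\Gamma_{a,b}=0$, take the first $w^n$ with $\Gamma_{a,b}(w^n)\le2^{-n}$, and set $\widehat D(a,b)=\limsup_n\int_0^Tw^n_tY_t\,dt$.

Next we search on finer and finer grids. Let $\mathcal N_0=\{0\}$, and for $j\ge1$ let $\mathcal N_j$ be a maximal $2^{-j}$-separated subset of $\mathfrak C$. Put $Q=\max\{1,((\Lambda/2+2)/\kappa)^{1/2}\}$ and $\theta_0=0$. With ties broken in a fixed order, define

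$$\theta_j=\operatorname*{arg\,max}\big\{\widehat D(a,\theta_{j-1}):\ a\in\mathcal N_j,\ \|a-\theta_{j-1}\|\le3Q2^{-j}\big\},\qquad\widehat\Theta_T=\lim_{j\to\infty}\theta_j. \tag{2.2}$$

The estimator uses $\beta,L,\kappa,\sigma$. It uses nothing else about the laws of $X$ and $\varepsilon$.

### 2.1 Assumptions

Assumptions (A.1) and (A.2) are in force unless stated otherwise.

**(A.1)** $m\in\mathcal M$. The constant $L$ is large enough for each function $q_\theta(x)=-2\kappa\|x-\theta\|^2$, $\theta\in\mathfrak C$, to extend from $\mathfrak C$ to an element of $\frac12\mathcal H$.

**(A.2)** The process $\varepsilon$ is independent of $X$. It is measurable, mean-square continuous, centred, stationary and ergodic, with $\mathbb E\varepsilon_0^2\le\sigma^2$.

**(A.3)** $(X_t)_{t\in\mathbb R}$ is strictly stationary and has the Kolmogorov property (Definition 5.1).

**(A.4)** $d=1$, and
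- (i) the paths of $X$ are continuously differentiable;
- (ii) $X_0$ has a density that is locally bounded on $\mathbb R$;
- (iii) $\mathbb P(X_0<-1)>0$ and $\mathbb P(X_0>1)>0$.

**(A.5)** $X$ is continuous and adapted to a filtration $(\mathcal F_t)$. There are $H\in(0,1/2]$ and $c_0,C_0,\tau_0>0$ such that, for all $t\ge0$, all $\tau\le\tau_0$ and all unit vectors $e$:
- (i) $\mathbb E\,(\operatorname{diam}X([t,t+2\tau]))^2\le C_0^2\tau^{2H}$;
- (ii) the variable $D=\tau^{-1}\int_t^{t+\tau}e^\top(X_{s+\tau}-X_s)\,ds$ satisfies $\mathbb E\big(|D-\mathbb E(D\mid\mathcal F_t)|\ \big|\ \mathcal F_t\big)\ge c_0\tau^H$.

#### Comments on hypotheses

Assumption (A.1) is a uniform version of the usual hypothesis of a unique maximum with nonsingular Hessian. Its second sentence serves only in the lower bounds.

Besides independence, the upper bounds use (A.2) only through one inequality. If $F$ is the spectral measure of $\varepsilon$, then

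$$\mathbb E\Big(\int_0^Tw_t\varepsilon_t\,dt\Big)^2=\int|\widehat w|^2dF\le\sigma^2\|\widehat w\|_\infty^2. \tag{2.3}$$

We impose no martingale difference condition, because it degenerates in continuous time. A mean-square continuous $Y_t$ is the limit of $Y_s$ as $s\uparrow t$. Hence an identity $\mathbb E(Y_t\mid X_t,(X_s,Y_s)_{s<t})=m(X_t)$, of the kind in [5, (A.6)], forces $Y_t=m(X_t)$.

Assumption (A.4) asks neither for a smooth density nor for a positive density at $\Theta$. Its parts (ii) and (iii) enter only through Lemma 4.5.

**Example 2.1** A nonconstant stationary Gaussian process with a spectral density and $C^1$ paths satisfies (A.3) and (A.4), however slowly its correlations decay. An example is the average of fractional Gaussian noise over a sliding window, for any Hurst index. For a deterministic example, take the geodesic flow of a compact hyperbolic surface with its Liouville measure [17]. Observe it through a Morse function on the unit tangent bundle whose range contains $[-1,1]$ in its interior.

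**Example 2.2** Itô processes with bounded drift and bounded, uniformly elliptic volatility satisfy (A.5) with $H=1/2$. Indeed, for small $\tau$ the conditional second and fourth central moments of $D$ are of order $\tau$ and $\tau^2$. Fractional Gaussian noise with index $H\le1/2$ also satisfies (A.5), by its moving average representation and scaling.

### 2.2 Theoretical properties

#### 2.2.1 The minimax risk for a given design

Write $\mathbb P_x$ and $\mathbb E_x$ when the design path equals $x$. Let

$$\mathcal R_T(x)=\inf_{\widetilde\Theta}\ \sup_{m,\varepsilon}\ \mathbb E_x\|\widetilde\Theta-\Theta(m)\|.$$

The infimum is over all estimators. Here and below, $\sup_{m,\varepsilon}$ is over all functions and error laws allowed by (A.1) and (A.2).

**Theorem 2.3** *There are $c_*,C_*>0$, depending only on $d,L,\kappa$, such that for every $T>0$, every measurable path $x$ and every $u>0$,*

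$$\sup_{m,\varepsilon}\mathbb P_x\big(\|\widehat\Theta_T-\Theta\|>u\big)\le\big(C_*\,\omega_T(x)/u\big)^2, \tag{2.4}$$

*and*

$$c_*\,\omega_T(x)\le\mathcal R_T(x)\le2C_*\,\omega_T(x).$$

**Confidence set.** By (2.4), the closed ball with centre $\widehat\Theta_T$ and radius $C_*\omega_T(X)/\sqrt\alpha$ contains $\Theta$ with probability at least $1-\alpha$. This holds conditionally on the design and for every $T$. The radius is a function of the observed path, so no long-run variance has to be estimated.

#### 2.2.2 Rates for Kolmogorov designs

Put $\rho_T=(\log^2T/T)^{(\beta-1)/(2\beta)}$. The following theorem is our main result.

**Theorem 2.4** *Assume (A.3) and (A.4).*

1. *There is a constant $C_X$, depending on $\beta,L,\sigma$ and the law of $X$, such that almost surely $\omega_T(X)\le C_X\rho_T$ for all large $T$. Consequently, for every $u>0$,*

$$\limsup_{T\to\infty}\ \sup_{m,\varepsilon}\ \mathbb P\big(|\widehat\Theta_T-\Theta|>u\rho_T\big)\le(C_*C_X/u)^2. \tag{2.5}$$

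2. *If $\mathbb E\dot X_0^2<\infty$, there is $c>0$ such that, for every $T\ge1$ and every estimator $\widetilde\Theta_T$,*

$$\sup_{m,\varepsilon}\ \mathbb P\big(|\widetilde\Theta_T-\Theta|\ge c\,T^{-(\beta-1)/(2\beta)}\big)\ge1/8.$$

Thus the dependence of the design affects the constant and the time after which the bound holds, but not the exponent.

**Corollary 2.5** *Assume (A.3) and (A.4). In place of (A.2), let $\varepsilon$ be any measurable process independent of $X$ with $T^{-1}\int_0^T\mathbb E\varepsilon_t^2\,dt\le\sigma^2$. Draw $U$ uniformly from $[0,T/2]$, independently of the data. Apply (2.2) to the record on $[U,U+T/2]$, with $\sqrt2\sigma$ in place of $\sigma$. Then (2.5) holds with another constant, uniformly over these errors.*

The corollary allows deterministic trends, seasonal terms and breaks of bounded mean power. We next show that the main hypotheses of Theorem 2.4 cannot simply be dropped.

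**Theorem 2.6** *Let $r_T>0$ tend to zero, however slowly. In each of the following classes there is a stationary design for which every family of estimators satisfies*

$$\limsup_{T\to\infty}\ \sup_{m,\varepsilon}\ \mathbb P\big(\|\widetilde\Theta_T-\Theta\|\ge r_T\big)\ge1/8.$$

- (a) *Gaussian designs that satisfy (A.4) and are $\delta$-ergodic for every $\delta>0$.*
- (b) *Real designs with Lipschitz paths that satisfy (A.3), (A.4)(ii) and (A.4)(iii).*
- (c) *Planar designs with $C^\infty$ paths that satisfy (A.3), with $X_0$ uniform on the disc of radius 2.*

#### 2.2.3 Rough designs

Let $\Delta_T=\min\{1,\max_{\theta\in\mathfrak C}\operatorname{dist}(\theta,X([0,T]))\}$.

**Theorem 2.7** *Assume (A.5). There are $c,C>0$, depending only on $d,\beta,L$, such that almost surely, for all $T>0$ and all $\sigma>0$,*

$$c\,\Delta_T^{\beta-1}\le\omega_T(X)\le C\,\Delta_T^{\beta-1}.$$

*In particular, if $d=1$, then $\widehat\Theta_T=\Theta$ almost surely on the event $X([0,T])\supset[-1,1]$.*

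When the design and the errors are independent continuous semimartingales, it is familiar that quadratic covariation reveals the slope. Theorem 2.7 needs no such structure of the errors. The exponent $1/2$ in (A.5) is the one in Bernstein's theorem on absolutely convergent Fourier series [11].

**Remark 2.8** The additive form of (1.1) matters. By (4.1) below, errors with correlation time $T$ hide a constant of order $\sigma$. Hence the size $m(\Theta)$ has no uniformly consistent estimator, whatever the design. In the model $Y_t=m(X_t)+s(X_t)\varepsilon_t$, the same errors hide a multiple of $s$. If $s\in\mathcal H$ and $\nabla s(0)\ne0$, the proof of Lemma 4.2 then shows that $\Theta$ has no uniformly consistent estimator either.

## 3 Concluding remarks

For smooth real designs in model (1.1), ergodicity gives no rate for the mode, while the Kolmogorov property gives a universal exponent. Continuous time is essential, since a real path must pass through $\Theta$ on each journey from one side of it to the other. In discrete time, the construction for Theorem 2.6(c) can be carried out on the line.

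Several questions remain open. The bounds in Theorem 2.4 differ by the factor $(\log T)^{(\beta-1)/\beta}$. We have not evaluated $\omega_T$ for designs of intermediate roughness, such as unsmoothed fractional Gaussian noise with $H>1/2$. Nor have we studied limit laws, adaptation to $\beta$ and $\sigma$, or sampled records.

## 4 Proofs

The letters $c,C$ denote positive constants that may change from line to line.

For a centred Gaussian process $\varepsilon$ on $[0,T]$, let $\|z\|_\varepsilon$ be the Cameron–Martin norm. It is the least $K$ such that $(\int wz)^2\le K^2\operatorname{Var}(\int w\varepsilon)$ for all $w\in L^2[0,T]$. We use three standard facts.

- The Kullback–Leibler divergence between the laws of $z+\varepsilon$ and $\varepsilon$ is $\|z\|_\varepsilon^2/2$.
- If $\varepsilon=\sum_p\varepsilon^p$ with independent terms, then $\|\sum_pz_p\|_\varepsilon^2\le\sum_p\|z_p\|_{\varepsilon^p}^2$.
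- For the covariance $s^2e^{-|t|/h}$, one has $s^2\|z\|_\varepsilon^2=z(0)^2+\frac h2\int_0^T(\dot z+z/h)^2dt$.

Modulate two independent processes of the last kind by $\cos\lambda t$ and $\sin\lambda t$, and add them. The result has covariance $s^2e^{-|t|/h}\cos\lambda t$. For this process and any complex Lipschitz function $a$,

$$\big\|\operatorname{Re}(e^{\mathrm i\lambda t}a)\big\|_\varepsilon^2\le s^{-2}\Big(|a(0)|^2+\int_0^T\big(h|\dot a|^2+h^{-1}|a|^2\big)dt\Big). \tag{4.1}$$

Finally, fix $\phi\in\mathcal H$ supported in $\mathfrak C$ with $\nabla\phi(0)\ne0$. For $0<h\le1$, the bump $g_{\theta,h}(x)=h^\beta\phi((x-\theta)/h)$ belongs to $\mathcal H$, and $\|\nabla g_{\theta,h}(\theta)\|=h^{\beta-1}\|\nabla\phi(0)\|$.

**Lemma 4.1** *For all $a,b\in\mathfrak C$,*

$$\mathbb E_x\big(\widehat D(a,b)-m(a)+m(b)\big)^2\le4\,\omega_T(x)^2\|a-b\|^2.$$

**Proof of Lemma 4.1**

By (2.3), the root mean square error of $\int wY$ is at most $\Gamma_{a,b}(w)$. If $\inf\Gamma_{a,b}=0$, the Borel–Cantelli lemma shows that $\widehat D(a,b)$ is almost surely exact. It therefore suffices to prove that $\inf\Gamma_{a,b}\le\omega_T(x)\|a-b\|$.

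The set $\mathcal H$ is convex, symmetric, and compact for locally uniform convergence. The set $\mathcal B$ of complex measures with $\|\mu\|\le\sigma$ is convex and weak-star compact. Define

$$\Psi(w;g,\mu)=g(a)-g(b)-\int_0^Tw_t\,g(x_t)\,dt+\operatorname{Re}\int\widehat w\,d\mu.$$

This function is affine and continuous in $w\in L^1$. It is also affine and continuous in $(g,\mu)$, by dominated convergence and because $\widehat w$ vanishes at infinity. Its maximum over $\mathcal H\times\mathcal B$ is $\Gamma_{a,b}(w)$. Sion's minimax theorem [25] gives

$$\inf_w\Gamma_{a,b}(w)=\sup_{g,\mu}\ \inf_w\Psi(w;g,\mu).$$

The inner infimum is $-\infty$ unless $g(x_t)=\operatorname{Re}\int e^{\mathrm i\lambda t}\mu(d\lambda)$ for almost every $t$. In that case $\|g\circ x\|_{A_T}\le\sigma$, and the infimum equals $g(a)-g(b)\le\omega_T(x)\|a-b\|$. □

**Lemma 4.2** *There is $c_1>0$, depending only on $\Lambda$ and $\kappa$, with the following property. Let $g\in\mathcal H$ and $\rho=\|\nabla g(\theta)\|$, where $\|\theta\|\le1-\rho/(3\Lambda)$; this inequality holds whenever $\|\theta\|\le2/3$. Let $\varepsilon$ be Gaussian and satisfy (A.2). Let the design, random or not, satisfy $\mathbb P(\|g\circ X\|_\varepsilon\le1)\ge1/2$. Then every estimator satisfies*

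$$\sup_{m\in\mathcal M}\mathbb P\big(\|\widetilde\Theta-\Theta(m)\|\ge c_1\rho\big)\ge1/8.$$

**Proof of Lemma 4.2**

Put $\gamma=\min(1/2,\kappa/\Lambda)$, $m_0=q_\theta$ and $m_1=q_\theta+\gamma g$. Both functions lie in $\mathcal H$, and $m_0\in\mathcal M$ has mode $\theta$.

The map $y\mapsto\theta+\gamma\nabla g(y)/(4\kappa)$ is a contraction of $\mathbb R^d$ with ratio at most $1/4$. It moves $\theta$ by $\gamma\rho/(4\kappa)$. Its fixed point $\Theta_1$ therefore satisfies

$$\frac{\gamma\rho}{5\kappa}\le\|\Theta_1-\theta\|\le\frac{\gamma\rho}{3\kappa}\le\frac\rho{3\Lambda}.$$

Thus $\Theta_1\in\mathfrak C$ and $\nabla m_1(\Theta_1)=0$. For $y\in\mathfrak C$ we have $m_1(\Theta_1)-m_1(y)\ge(2\kappa-\gamma\Lambda/2)\|y-\Theta_1\|^2$. So $m_1\in\mathcal M$, with mode $\Theta_1$.

Let $c_1=\gamma/(10\kappa)$. The two events $\{\|\widetilde\Theta-\Theta(m_i)\|<c_1\rho\}$ are disjoint. Given a path with $\|g\circ x\|_\varepsilon\le1$, Pinsker's inequality bounds the total variation distance between the two laws of $Y$ by $1/2$. The two conditional error probabilities then sum to at least $1/2$. Averaging over the design completes the proof. □

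### Proof of Theorem 2.3

Write $\omega=\omega_T(x)$.

*Upper bound.* For $j\ge1$, let $G_j$ be the event that $|\widehat D(a,b)-m(a)+m(b)|\le4^{-j}$ for all $a\in\mathcal N_j$ and $b\in\mathcal N_{j-1}$ within distance $5Q2^{-j}$ of $\Theta$. There are at most $(10Q+1)^{2d}$ such pairs. Lemma 4.1 and Chebyshev's inequality give $\mathbb P_x(G_j^c)\le C\omega^24^j$.

We claim that $\|\theta_j-\Theta\|\le Q2^{-j}$ on $G_1\cap\dots\cap G_j$. This holds for $j=0$. Suppose that it holds for $j-1$. Then the point $a^*$ of $\mathcal N_j$ nearest to $\Theta$ is a candidate in (2.2), and every candidate lies within $5Q2^{-j}$ of $\Theta$. On $G_j$,

$$m(\theta_j)\ge m(a^*)-2\cdot4^{-j}\ge m(\Theta)-(\Lambda/2+2)4^{-j}.$$

The claim follows from the definitions of $\mathcal M$ and $Q$.

The steps after the $j$th have total length at most $3Q2^{-j}$. Hence

$$\mathbb P_x\big(\|\widehat\Theta_T-\Theta\|>4Q2^{-j}\big)\le\sum_{i\le j}\mathbb P_x(G_i^c)\le C\omega^24^j.$$

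This gives (2.4) for $u\le2$, and larger $u$ are trivial. Integrating in $u$ gives $\mathcal R_T(x)\le2C_*\omega$.

*Lower bound.* Suppose that $\omega>0$. Choose $g$ and $\theta^*$ in (2.1) with $\|\nabla g(\theta^*)\|\ge2\omega/3$, and put $\theta=(1-\omega/(3\Lambda))\theta^*$. Then $\omega/3\le\|\nabla g(\theta)\|\le\omega$.

Let $z=\frac12g\circ x$. Almost everywhere on $[0,T]$, it is the Fourier transform of a Hermitian measure of norm at most $\sigma/\sqrt2$. Multiply this transform by $T^{-1}\mathbf 1_{[-T/2,T/2]}*\mathbf 1_{[-T/2,3T/2]}$. That factor equals 1 on $[0,T]$. By Plancherel's theorem it is the transform of a function of $L^1$ norm at most $\sqrt2$. We obtain

$$z(t)=\int e^{\mathrm i\lambda t}p(\lambda)\,d\lambda\quad\text{a.e. on }[0,T],\qquad\|p\|_1\le\sigma,\qquad|p|\text{ even}.$$

Let $\varepsilon$ be Gaussian with spectral density $\sigma|p|$. It satisfies (A.2). By the Cauchy–Schwarz inequality,

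$$\Big(\int wz\Big)^2\le\|p\|_1\int|\widehat w|^2|p|\le\operatorname{Var}\Big(\int w\varepsilon\Big).$$

Thus $\|z\|_\varepsilon\le1$. Lemma 4.2, applied to $g/2$, gives $\mathcal R_T(x)\ge c_1\omega/48$. □

The main theorem needs three more lemmas. The first says that a ball of the Wiener algebra contains few distinguishable functions.

**Lemma 4.3** *Let $K\ge1$, and let $0,\tau,\dots,(P-1)\tau$ lie in $[0,T]$, with $P\ge2$. There is a set $\mathcal Z\subset\mathbb R^P$ with $\log|\mathcal Z|\le CK^2\log^2(KP)$, where $C$ is absolute, such that every continuous $z$ with $\|z\|_{A_T}<K$ is within 1 of some element of $\mathcal Z$ at all these points.*

**Proof of Lemma 4.3**

Take a representing measure $\mu=e^{\mathrm i\varphi}|\mu|$ with $\|\mu\|\le K$. By continuity, the representation holds at every point of $[0,T]$. With probability $\|\mu\|/K$, draw $\lambda$ from $|\mu|/\|\mu\|$ and put $(A,B)=(\lambda\tau,\varphi(\lambda))$ modulo $2\pi$. Otherwise let $A=0$ and let $B$ be uniform. Then $z(j\tau)=K\,\mathbb E\cos(jA+B)$.

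Average $q=\lceil8K^2\log(4P)\rceil$ independent copies of $K\cos(jA+B)$. By Hoeffding's inequality, the error exceeds $1/2$ for some $j<P$ with probability at most $2Pe^{-q/(8K^2)}\le1/2$. Fix a realisation for which it does not. Round each $A$ to a grid of mesh $1/(4KP)$ and each $B$ to a grid of mesh $1/(4K)$. This changes the average by at most $1/2$. There are at most $(CK^2P)^q$ rounded averages. □

Let $E,E'$ be measurable sets of paths. We say that $u\in\{0,1\}^n$ *separates* $E$ from $E'$ if, for $0\le i<n$, we have $u_i=1$ whenever $X_{i+\cdot}\in E$, and $u_i=0$ whenever $X_{i+\cdot}\in E'$.

**Lemma 4.4** *Assume (A.3), and let $E,E'$ have positive probability. There is $c_2>0$ with the following property. If the nonrandom sets $\mathcal U_n\subset\{0,1\}^n$ satisfy $|\mathcal U_n|\le e^{c_2n}$ for large $n$, then almost surely, for all large $n$, no element of $\mathcal U_n$ separates $E$ from $E'$.*

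**Proof of Lemma 4.4**

Put

$$\xi_i=\frac{\mathbf 1\{X_{i+\cdot}\in E\}}{\mathbb P(X\in E)}-\frac{\mathbf 1\{X_{i+\cdot}\in E'\}}{\mathbb P(X\in E')},\qquad\mathcal P_i=\sigma(\xi_j:j\le i).$$

The variables $\xi_i$ are centred and take finitely many values. By (A.3) and reverse martingale convergence, there is $p\ge1$ with $\mathbb E|\mathbb E(\xi_0\mid\mathcal P_{-p})|\le1/5$. Write $\xi_i''=\mathbb E(\xi_i\mid\mathcal P_{i-p})$ and $\xi_i'=\xi_i-\xi_i''$.

By the ergodic theorem, almost surely for large $n$,

$$\sum_{i<n}|\xi_i''|\le\frac n4,\qquad\sum_{i<n}\frac{\mathbf 1\{X_{i+\cdot}\in E\}}{\mathbb P(X\in E)}\ge\frac{3n}4.$$

If $u$ separates $E$ from $E'$, the second sum equals $\sum_{i<n}u_i\xi_i$. Hence $\sum_{i<n}u_i\xi_i'\ge n/2$.

For a fixed $u$, the terms $u_i\xi_i'$ form bounded martingale differences along each residue class modulo $p$. Azuma's inequality gives

$$\mathbb P\Big(\sum_{i<n}u_i\xi_i'\ge n/2\Big)\le p\,e^{-2c_2n},$$

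where $c_2>0$ depends only on $p$ and $\|\xi_0\|_\infty$. Sum over $\mathcal U_n$ and apply the Borel–Cantelli lemma. □

**Lemma 4.5** *Assume (A.3) and (A.4). There are a compact interval $J\supset[-1,1]$, open intervals $I_1,\dots,I_N$ covering $J$, and numbers $0<v<V$ and $0<\ell_p\le\ell\le1$, such that each of the following events has positive probability:*

$$E_0=\{X_t\in J\text{ and }|\dot X_t|\le v/4\text{ for all }t\in[0,\ell]\},$$

$$E_p=\{v\le|\dot X_t|\le V\text{ for all }t\in[0,\ell_p],\ \ X([0,\ell_p])\supset I_p\},\qquad1\le p\le N.$$

**Proof of Lemma 4.5**

We use Bulinskaya's lemma [3, Proposition 1.20]. It states that if a process has $C^1$ paths and its marginal densities are uniformly bounded near $y$, then almost surely there is no $t$ with $X_t=y$ and $\dot X_t=0$.

Let $y_-<-1$ and $y_+>1$ be the essential infimum and supremum of $X_0$. By ergodicity, the path visits both sides of any $y\in(y_-,y_+)$ at arbitrarily large times. So it almost surely crosses $y$, and it does so at nonzero speed. The path is not monotone, so it has a critical point. Bulinskaya's lemma, applied to those of $y_\pm$ that are finite, shows that the critical value lies in $(y_-,y_+)$. Choose a compact interval $J$ with $[-1,1]\subset J\subset(y_-,y_+)$ whose interior contains a critical value with positive probability.

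Let $O_n$ be the set of levels that are crossed, with positive probability, at a speed in $(1/n,n)$. A path that crosses $y$ at such a speed does the same for all levels in some rational interval around $y$. There are countably many such intervals, so $O_n$ is open. The sets $O_n$ increase and cover $J$. Hence $J\subset O_n$ for some $n$, and we put $v=1/n$ and $V=n$.

Around a critical point with value interior to $J$, there is a rational time interval on which $X\in J$ and $|\dot X|\le v/4$. Countability and stationarity give $\ell\le1$ with $\mathbb P(E_0)>0$. In the same way, each $y\in J$ has an open neighbourhood $I_y$ and a time $\ell_y\le\ell$ for which the second event has positive probability. Take a finite subcover. □

### Proof of Theorem 2.4

*Part 1, step 1: a steep interval.* Put $C_1=2k^2(1+L)$. Suppose that $g\in\mathcal H$ and $\max_J|g'|=h^{\beta-1}$, with $0<h\le1$. We claim that $g'$ is Lipschitz on $J$ with constant $C_1h^{\beta-2}$.

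This is clear for $\beta=2$. For $\beta>2$, fix $y\in J$ and a subinterval of $J$ of length $h$ containing $y$. On it, the Taylor polynomial of $g'$ at $y$ of degree $k-1$ is bounded by $(1+L)h^{\beta-1}$. Markov's inequality for polynomials gives $|g''(y)|\le C_1h^{\beta-2}$, which proves the claim. It follows that

$$|g'|\ge h^{\beta-1}/2\quad\text{on some interval }J^*\subset J\text{ of length }h/(2C_1). \tag{4.2}$$

*Step 2: a small family of patterns.* For an integer $n$ and a constant $M$ to be chosen, put

$$h=\Big(\frac{M\log n}{\sqrt n}\Big)^{1/\beta},\qquad\rho=h^{\beta-1},\qquad\tau=\frac h{4C_1V},\qquad\eta=\frac{v\rho\tau}{32}.$$

Thus $\eta$ is a fixed multiple of $M\log n/\sqrt n$. Apply Lemma 4.3 with $K=2\sigma/\eta$ to the grid $\tau\mathbb Z\cap[0,n]$, and multiply by $\eta$. We obtain a nonrandom set $\mathcal Z_n$ that approximates, within $\eta$ on the grid, every continuous $z$ with $\|z\|_{A_n}\le\sigma$. For large $n$,

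$$\log|\mathcal Z_n|\le Cn/M^2,$$

where $C$ does not depend on $M$.

To each $\tilde z\in\mathcal Z_n$ attach a word $u\in\{0,1\}^n$. Set $u_i=1$ exactly when $\tilde z$ changes by more than $12\eta$ between two consecutive grid points of $[i,i+\ell]$. Let $\mathcal U_n$ be the set of these words. Choose $M$ so large that Lemma 4.4 applies to all the pairs $(E_p,E_0)$, $1\le p\le N$. Then almost surely, for large $n$, no word in $\mathcal U_n$ separates any $E_p$ from $E_0$.

*Step 3: a hidden slope gives a separating word.* Suppose that $n$ is large and $\omega_n(X)>\rho$. Then some $g\in\mathcal H$ has $\|g\circ X\|_{A_n}\le\sigma$ and $\max_J|g'|>\rho$. After multiplying $g$ by a number less than 1, we may assume that $\max_J|g'|=\rho$. For large $n$, the interval $J^*$ in (4.2) is shorter than the Lebesgue number of the cover, so $J^*\subset I_p$ for some $p$. Let $z=g\circ X$, let $\tilde z\in\mathcal Z_n$ approximate it, and let $u$ be the attached word.

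Suppose that $X_{i+\cdot}\in E_p$. Within $[i,i+\ell]$, the path crosses $J^*$ monotonically at a speed between $v$ and $V$. The crossing lasts at least $h/(2C_1V)=2\tau$, so it includes two consecutive grid points. Since $g'$ has constant sign on $J^*$, the function $z$ changes between them by at least $v\rho\tau/2=16\eta$. So $\tilde z$ changes by at least $14\eta$, and $u_i=1$.

Suppose that $X_{i+\cdot}\in E_0$. Between consecutive grid points of $[i,i+\ell]$, the function $z$ changes by at most $v\rho\tau/4=8\eta$. So $\tilde z$ changes by at most $10\eta$, and $u_i=0$.

Thus $u$ separates $E_p$ from $E_0$, contrary to step 2. Therefore, almost surely,

$$\omega_n(X)\le M^{(\beta-1)/\beta}\rho_n\quad\text{for all large }n.$$

Monotonicity of $\omega_T$ extends the bound to real $T$, with a larger constant. Inequality (2.5) follows from (2.4) by conditioning on $X$.

*Part 2.* Let $\varepsilon$ be Gaussian with covariance $\sigma^2e^{-|t|/h}$, where $h\le1$. By (4.1) with $\lambda=0$,

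$$\|g_{\theta,h}\circ X\|_\varepsilon^2\le Ch^{2\beta}+Ch^{2\beta-1}\int_0^T(1+\dot X_t^2)\,\mathbf 1\{|X_t-\theta|\le h\}\,dt.$$

Take expectations and integrate over $\theta\in[-1/2,1/2]$. For some $\theta$ in this interval,

$$\mathbb E\|g_{\theta,h}\circ X\|_\varepsilon^2\le CTh^{2\beta}(1+\mathbb E\dot X_0^2).$$

The right side is at most $1/2$ when $h=cT^{-1/(2\beta)}$ with $c$ small. Markov's inequality and Lemma 4.2 complete the proof. □

### Proof of Corollary 2.5

By stationarity, $X_{U+\cdot}$ has the law of $X$ and is independent of $(U,\varepsilon)$. Plancherel's theorem gives

$$\mathbb E\Big(\int_0^{T/2}w_t\,\varepsilon_{U+t}\,dt\Big)^2\le\frac2T\|\widehat w\|_\infty^2\int_0^T\mathbb E\varepsilon_t^2\,dt\le2\sigma^2\|\widehat w\|_\infty^2.$$

So the shifted errors are independent of the shifted design and satisfy (2.3) with $\sqrt2\sigma$. The proofs of (2.4) and (2.5) use nothing else about the errors. □

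### Proof of Theorem 2.6

*(a)* Choose $T_j\uparrow\infty$ with $r_{T_j}\le2^{-j}$. Build a Cantor set in $[1,2]$ whose $j$th stage consists of $2^j$ intervals of length at most $1/T_j$. Let $\nu$ be the probability measure giving mass $2^{-j}$ to each of them. Put $X_t=\operatorname{Re}\int e^{\mathrm i\lambda t}Z(d\lambda)$, where $Z$ is a circular complex Gaussian random measure with control measure $\nu$. The spectral measure of $X$ has compact support and no atoms, so $X$ is in class (a).

Fix $T=T_j$ and choose a point $\lambda_p$ in each interval of stage $j$. Then

$$X_t=\sum_p\operatorname{Re}\big(e^{\mathrm i\lambda_pt}a_p(t)\big),\qquad\mathbb E|a_p(t)|^2=2^{-j},\qquad\mathbb E|\dot a_p(t)|^2\le2^{-j}T^{-2}.$$

Let $\varepsilon$ be a sum of independent Gaussian processes with covariances $2^{-j}\sigma^2e^{-|t|/T}\cos\lambda_pt$. By (4.1), $\mathbb E\|X\|_\varepsilon^2\le3\cdot2^j/\sigma^2$. So with probability at least $1/2$ we have $\|X\|_\varepsilon\le A_j:=C2^{j/2}$, where we take $C\ge1$. On this event $\sup_{[0,T]}|X|\le\sigma A_j$, by the reproducing property.

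Choose $f\in\mathcal H$ with $f(y)=cy$ on $[-\sigma,\sigma]$, where $0<c\le1$, and let $g(y)=f(y/A_j)$. Then $g\in\mathcal H$ and $g'(0)=c/A_j$. On the above event, $\|g\circ X\|_\varepsilon\le1$. Lemma 4.2 gives an error of order $2^{-j/2}$, which exceeds $r_{T_j}$ for large $j$.

*(b)* For each integer $q\ge1$, choose $T_q\ge q$ with $r_{T_q}\le q^{-\beta}$. By Baire's theorem, there is an irrational $\alpha\in(1,2)$ such that

$$\operatorname{dist}(q\alpha,\mathbb Z)\le1/(qT_q^2)\quad\text{for infinitely many }q.$$

Let $X$ move at unit speed. At each visit to 0, a fair coin decides whether it goes to 2 and back, or to $-\alpha$ and back. Take the stationary version. It is a factor of the special flow over a Bernoulli shift with the incommensurable heights 4 and $2\alpha$, so it satisfies (A.3) by [26]. Its marginal density is bounded, and (A.4)(iii) holds.

Fix such a $q$ and put $T=T_q$. On each linear piece of the path, $\cos(\pi qX_t)=\cos(\pi qt+\varphi)$ for a constant $\varphi$. At a turn at level $y$, the phase $\varphi$ jumps by $\pm2\pi qy$. Modulo $2\pi$, this jump vanishes for $y\in\{0,2\}$, and its size is at most $2\pi/(qT^2)$ for $y=-\alpha$. There are at most $2T$ turns in $[0,T]$. Hence

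$$\cos(\pi qX_t)=\cos(\pi qt+\varphi_0)+R(t),$$

where $R$ is Lipschitz, $|R|\le C$ and $|\dot R|\le C/T$ on $[0,T]$.

Let $\varepsilon$ be Gaussian with covariance $\frac12\sigma^2e^{-|t|/T}(1+\cos\pi qt)$. By (4.1), $\|\cos(\pi qX)\|_\varepsilon\le C$. For small $c$, the function $g(y)=cq^{-\beta}\cos(\pi qy)$ belongs to $\mathcal H$ and satisfies $\|g\circ X\|_\varepsilon\le1$. Lemma 4.2 with $\theta=1/(2q)$ gives an error of order $q^{1-\beta}$, which exceeds $r_{T_q}$ for large $q$.

*(c)* Let $G,G^0,G^1,\dots$ be independent centred Gaussian processes with covariance $e^{-t^2}$, and let $\Phi$ be the standard normal distribution function. Put $p_j=\frac12(1-\Phi(j+1))$. Choose increasing $T_j\ge j$ with $r_{T_j}\le p_j^{\beta/2}$, and set $a_j=T_j+\sum_{i<j}a_i$. Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define

$$Z_t=G^0_t+\sum_{j\ge1}a_j\,\chi\big(G^j_{t/T_j}-j\big).$$

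Almost surely, for all large $j$, we have $\sup_{[-1,1]}G^j<j$ and $\sup_{[0,T_j]}G^0\le T_j$. For such $j$, all terms of index at least $j$ vanish on $[-T_j,T_j]$. So $Z$ has smooth paths, and $\sup_{[0,T_j]}Z\le a_j$ for large $j$. The function $S(y)=\mathbb P(Z_0>y)$ is smooth and positive, and $S(a_j)\ge p_j$.

Identify $\mathbb R^2$ with $\mathbb C$ and put $X_t=2S(Z_t)^{1/2}e^{2\pi\mathrm i\Phi(G_t)}$. This is a stationary functional of independent white noises, and it is in class (c). With probability tending to 1, $\|X_t\|\ge2\sqrt{p_j}$ throughout $[0,T_j]$. The bump $g_{0,h}$ with $h=\sqrt{p_j}$ then vanishes along the path. Lemma 4.2 gives an error of order $p_j^{(\beta-1)/2}$, which exceeds $r_{T_j}$ for large $j$. □

**Lemma 4.6** *Under (A.5), the following holds almost surely. For all $T>0$ and all $g\in C^1(\mathbb R^d)$ with $\|g\circ X\|_{A_T}<\infty$, one has $\nabla g(X_t)=0$ for every $t\in[0,T]$.*

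**Proof of Lemma 4.6**

Fix a rational $t_0\ge0$ and a vector $e$ from a countable dense subset of the unit sphere. For large $N$, $1\le j\le N$ and $0\le p<2^j$, put

$$\tau_j=N^{-1/2}2^{-j-1},\qquad t_{jp}=t_0+2p\tau_j,\qquad D_{jp}(z)=\frac1{\tau_j}\int_{t_{jp}}^{t_{jp}+\tau_j}\big(z(s+\tau_j)-z(s)\big)ds.$$

Let $\zeta_{jp}$ be the sign of $D_{jp}(e^\top X)-\mathbb E(D_{jp}(e^\top X)\mid\mathcal F_{t_{jp}})$, and let $\xi_{jp}=\zeta_{jp}-\mathbb E(\zeta_{jp}\mid\mathcal F_{t_{jp}})$. For fixed $j$, these are martingale differences bounded by 2. Define

$$W_N(z)=\frac1N\sum_{j=1}^N2^{-j}\tau_j^{-H}\sum_p\xi_{jp}D_{jp}(z).$$

We establish three properties of this functional.

First, (A.5)(ii) gives $\mathbb E(\xi_{jp}D_{jp}(e^\top X)\mid\mathcal F_{t_{jp}})\ge c_0\tau_j^H$. By (A.5)(i), replacing each term of $W_N(e^\top X)$ by its conditional mean causes an error of $L^2$ norm at most $CN^{-1}\sum_j2^{-j/2}$. Hence, almost surely,

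$$\liminf_NW_N(e^\top X)\ge c_0. \tag{4.3}$$

Second, let $S_j=\sup_u|\sum_p\xi_{jp}e^{\mathrm ipu}|$. By Bernstein's inequality for trigonometric polynomials, $S_j$ is at most twice the maximum over $8\cdot2^j$ equally spaced points. Azuma's inequality gives $\mathbb P(S_j>C\sqrt{2^jN})\le32\cdot2^je^{-N}$. So almost surely, for large $N$, we have $S_j\le C\sqrt{2^jN}$ for all $j\le N$. Since $H\le1/2$, it follows that $2^{-j}\tau_j^{-H}S_j\le CN^{3/4}$.

Now $D_{jp}(e^{\mathrm i\lambda\cdot})=e^{\mathrm i\lambda t_{jp}}b(\lambda\tau_j)$, where $|b(u)|=|e^{\mathrm iu}-1|^2/|u|\le\min(|u|,4/|u|)$. Thus $\sum_j|b(\lambda\tau_j)|\le8$, and $|W_N(e^{\mathrm i\lambda\cdot})|\le CN^{-1/4}$ for all $\lambda$. Consequently, for large $N$ with $t_0+N^{-1/2}\le T$,

$$|W_N(z)|\le CN^{-1/4}\|z\|_{A_T}\quad\text{for all }z. \tag{4.4}$$

Third, put

$$B_N=\frac1N\sum_j2^{-j}\tau_j^{-H}\sum_p\operatorname{diam}X([t_{jp},t_{jp}+2\tau_j]).$$

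This variable does not depend on $e$, and $\mathbb EB_N\le C_0$. By Fatou's lemma, $B=\liminf_NB_N$ is almost surely finite. If $f$ is $K$-Lipschitz on $X([t_0,t_0+N^{-1/2}])$, then

$$|W_N(f\circ X)|\le2KB_N. \tag{4.5}$$

Work on the event where these properties hold for all $t_0$ and $e$. Let $g$ be as in the statement, and suppose that $\nabla g(X_{t_0})\ne0$ for some rational $t_0<T$. Rescale $g$ so that this gradient is a unit vector $e_0$, and choose $e$ with $2B\|e-e_0\|<c_0$. The function $f(y)=e^\top y-g(y)$ satisfies (4.5) with $K=\|e-e_0\|+o(1)$. Together with (4.4), this gives

$$\liminf_NW_N(e^\top X)\le2B\|e-e_0\|<c_0,$$

contrary to (4.3). The conclusion extends from rational times to $[0,T]$ by continuity. □

### Proof of Theorem 2.7

Let $g\in\mathcal H$ satisfy $\|g\circ X\|_{A_T}<\infty$. By Lemma 4.6, its first derivatives vanish on $X([0,T])$. If a derivative of order less than $k$ vanishes there, the lemma applies to that derivative as well. So all derivatives of orders $1,\dots,k$ vanish on $X([0,T])$.

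Taylor's formula at the nearest point of the path, together with $\|\nabla g\|\le\Lambda$, gives $\|\nabla g(\theta)\|\le C\Delta_T^{\beta-1}$ for all $\theta\in\mathfrak C$. This is the upper bound.

Conversely, suppose that $\Delta_T>0$. Take $h=\Delta_T$ and a point $\theta\in\mathfrak C$ at distance at least $h$ from the path. Then $g_{\theta,h}\circ X=0$, which gives the lower bound. The last assertion follows from (2.4). □

## 5 Appendix

Let $(X_t)_{t\in\mathbb R}$ be strictly stationary. It is *$\delta$-ergodic* if every set of paths invariant under the shift by $\delta$ has probability 0 or 1. In [5], ergodicity means $\delta$-ergodicity for every $\delta>0$. A mean-square continuous stationary Gaussian process has this property whenever its spectral measure has no atoms [7, Chapter 14].

**Definition 5.1** The process $X$ has the *Kolmogorov property* if, for every measurable function $\zeta$ of the path that takes finitely many values, the $\sigma$-field

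$$\bigcap_{n\ge1}\sigma\big(\zeta(X_{i+\cdot}):\ i\in\mathbb Z,\ i\le-n\big)$$

is trivial.

Taking for $\zeta$ the indicator of an invariant set shows that the unit shift is then ergodic. The property passes to factors by definition. By the theorem of Rokhlin and Sinai [22], see also [7, Chapter 10], it is equivalent to positive entropy of every nonconstant sequence $\zeta(X_{i+\cdot})$. It holds whenever $\bigcap_t\sigma(X_s:s\le t)$ is trivial.

In particular, it holds for strongly mixing processes and for stationary functionals of countably many independent white noises. The latter include all stationary Gaussian processes with a spectral density. It also holds for the special flow over a two-symbol Bernoulli shift whose height depends on the current symbol and takes two incommensurable values [26].
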